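# Synchronization Lower Bounds for Accelerated Noisy Power Methods, with Applications to Distributed PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

The Accelerated Noisy Power Method finds the top-$k$ eigenspace of a matrix with relative eigengap $\Delta$ in $\tilde O(\Delta^{-1/2})$ iterations. Aguié, Even and Massoulié recently showed that polynomially small errors in the matrix-vector products are enough for this, whereas an earlier analysis asked for exponentially small ones. The method orthonormalizes at every iteration, and on a distributed machine each orthonormalization is a global synchronization. We determine how many of them can be removed. Consider any algorithm that synchronizes $R$ times, and in between applies noisy products and forms linear combinations. When $\lambda_1\le2\lambda_k$ and products have relative error $\delta$, the optimal number of sequential products is
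$$\Theta\left(\frac{\log(d/\varepsilon)}{\sqrt\Delta}+\frac{\log^2(d/\varepsilon)}{\Delta\,R\,\log(d/\delta)}\right)$$
in dimension $d$ and at accuracy $\varepsilon$. We also obtain the trade-off for larger $\lambda_1/\lambda_k$. The lower bound holds for independent Gaussian noise and, when the noise is polynomially small, for polylogarithmic $k$. The matching algorithm tolerates adversarial noise. Acceleration under polynomially small noise therefore needs $\Omega(\Delta^{-1/2})$ synchronizations, and with $O(1)$ synchronizations the earlier exponential condition becomes necessary.

## 1. Introduction

Principal Component Analysis (PCA) asks for the span of the $k$ leading eigenvectors of a matrix $A\succeq0$. Often $A$ is available only through inexact products $x\mapsto Ax+\xi$, because of rounding, quantized messages or an inner iterative solver. Hardt and Price (2014) showed that the power method tolerates errors that are polynomially small in the eigengap $\Delta$, the accuracy $\varepsilon$ and $1/d$. Adding momentum gives the Accelerated Noisy Power Method (ANPM), which needs $\tilde O(\Delta^{-1/2})$ iterations instead of $\tilde O(\Delta^{-1})$. Xu (2023) proved this rate for errors of order $\varepsilon^\mu$, with $\mu$ of order $\Delta^{-1/2}\log(\lambda_1/\lambda_k)$. Aguié, Even and Massoulié (2026) removed the exponent $\mu$, and with it all dependence on $\lambda_1$. They also gave instances on which ANPM cannot do better in rate or in noise tolerance.

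That result leaves one resource unexamined. ANPM computes a QR factorization after every product. When vectors are spread over many processors, a sparse product is a local operation, while a QR factorization needs inner products and so involves every processor. In exact arithmetic all factorizations but the last can be skipped. It is natural to hope that most of them can still be skipped under mild noise, perhaps with a better recurrence.

We show that they cannot, and we find the exact rate of exchange. With $R$ synchronizations, the accelerated rate requires noise of order $(\varepsilon/d)^{\Theta(1+\mu/R)}$. The conditions of Xu and of Aguié et al. have the form of the two ends of this curve (Table 1).

**Table 1.** Synchronizations $R$, sequential products $T$ and relative noise $\delta$. "Polynomial" means polynomially small in $\Delta\varepsilon/d$. The last two rows are matching upper and lower bounds, under the hypotheses of Theorems 2.1 and 2.2.

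| | $R$ | $T$ | Noise $\delta$ |
|---|---|---|---|
| Hardt and Price (2014) | $T$ | $\tilde O(\Delta^{-1})$ | polynomial |
| Xu (2023) | $T$ | $\tilde O(\Delta^{-1/2})$ | about $\varepsilon^{\mu}$ |
| Aguié et al. (2026) | $T$ | $\tilde O(\Delta^{-1/2})$ | polynomial |
| **This paper** | any | $\tilde O(\Delta^{-1/2})$ | $(\varepsilon/d)^{\Theta(1+\mu/R)}$ |
| **This paper**, $\lambda_1\le2\lambda_k$ | any | $\tilde\Theta(\Delta^{-1/2}+(R\Delta)^{-1})$ | polynomial |

### 1.1 Related Work

**Fewer orthonormalizations.** Applying a Chebyshev filter between two orthonormalizations goes back to Rutishauser (1970). The filtered block becomes ill-conditioned as the degree grows, and Di Napoli and Wu (2026) estimate by how much. Polynomial preconditioning (Johnson et al., 1983) and $s$-step Krylov methods (Chronopoulos and Gear, 1989; Carson and Demmel, 2015) pursue the same saving. Step-like filters are used in spectral clustering (Tremblay et al., 2015). Our upper bound combines these known ingredients. Solomonik et al. (2016) prove synchronization lower bounds for executing a given dependency graph. Our bound concerns the problem, with the algorithm left free.

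**Lower bounds with exact products.** Simchowitz et al. (2018) proved that the accelerated rate is optimal. Chewi et al. (2023) reduced adaptive algorithms to block Krylov methods, an idea developed by Bakshi and Narayanan (2023) and Dereziński et al. (2026). Appendix B proves a version of this known reduction that counts rounds. Such bounds say nothing about synchronization, because one synchronization suffices when products are exact.

**Finite precision.** Greenbaum (1989) showed that rounding makes the Lanczos method act as if each eigenvalue were spread over a tiny interval. Musco et al. (2018) placed logarithmically many such intervals in each dyadic range, and showed that polynomials approximating $1/x$ on them need degree at least a fixed power of the condition number. Our hard spectrum is modeled on theirs. Their exponent is not sharp and, as they note, their result bounds polynomials rather than algorithms. We need both a sharp polynomial inequality and a reduction that covers algorithms.

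### 1.2 Our Contributions

**(i)** We prove a lower bound that ties together synchronizations, sequential products and precision (Theorem 2.1). It allows unlimited computation at each synchronization and holds under independent Gaussian noise. We know of no published bound of this kind.

**(ii)** We match it with ANPM applied to a polynomial of $A$ (Theorem 2.2). This identifies the noise exponent that acceleration requires for each $R$ (Corollary 2.3).

**(iii)** We find the optimal running time when a synchronization costs $\tau$ times as much as a product. The accelerated term is multiplied by about $\sqrt\tau$, against $\tau$ for ANPM (Corollary 3.1).

### 1.3 Notations

The eigenvalues of $A$ are $\lambda_1\ge\dots\ge\lambda_d$. The columns of $U_k$ are its top $k$ eigenvectors, and those of $U_{-k}$ are the others. For $X\in\mathbb R^{d\times k}$ with orthonormal columns, $\sin\theta_k(U_k,X)=\|U_{-k}^\top X\|$. Norms are Euclidean or spectral. The Chebyshev polynomials of the first and second kind are $\mathcal T_m$ and $\mathcal U_m$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

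Fix $1\le k<d$, $0<\Delta\le1/12$, $\kappa\ge2$ and $0<\delta\le\varepsilon\le1/2$. Algorithms know these parameters, and their input belongs to
$$\mathcal A=\{A\succeq0:\ \kappa\ge\lambda_1\ge\lambda_k\ge1,\ \ \lambda_{k+1}\le1-\Delta\}.$$
We write
$$\ell=\log(d/\varepsilon),\qquad T_\star=\ell/\sqrt\Delta,\qquad b=\log(d/\delta).$$
Thus $T_\star$ is the accelerated iteration count, and $b$ plays the role of the number of bits of precision.

### 1.4 Algorithms with Few Synchronizations

**Definition 1.1.** A *phase* is specified by vectors $v_1,\dots,v_N\in\mathbb R^d$ and scalars $\alpha_{ji}$ for $i<j$. It computes, for $j=1,\dots,N$,
$$x_j=v_j+\sum_{i<j}\alpha_{ji}y_i,\qquad y_j=Ax_j+\xi_j. \tag{1}$$
Its *depth* is the largest $s$ for which there are indices $j_1<\dots<j_s$ with every $\alpha_{j_{a+1}j_a}\ne0$. A phase ends with a *synchronization*, at which the algorithm sees all the $y_j$. It then chooses its next phase, or its output $X$, by any measurable and possibly randomized rule. An *$(R,T)$-algorithm* always uses at most $R\ge1$ phases, of total depth at most $T$. It *succeeds* if $\sin\theta_k(U_k,X)\le\varepsilon$.

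The noise is *bounded* if the $\xi_j$ are arbitrary subject to $\|\xi_j\|\le\delta\|x_j\|$. It is *Gaussian* if
$$\xi_j=\sigma\|x_j\|g_j,\qquad\sigma=\delta/(2\sqrt d),$$
with independent $g_j\sim\mathcal N(0,I_d)$. Gaussian noise is bounded except with probability $e^{-d/2}$ per product.

An ANPM iteration is a phase of depth one. An outer iteration of an $s$-step method or of filtered subspace iteration is a deeper phase followed by a synchronization. Linear combinations are exact and free, and memory is unlimited.

## 2. The Cost of Skipping Orthonormalizations

### 2.1 Main Result

**Theorem 2.1.** *There are absolute constants $c,C>0$ with the following property. Assume that*
$$k\ge Cb\log^2(\kappa/\Delta)\qquad\text{and}\qquad d\ge(k\kappa/\Delta)^{10}.$$
*Suppose an $(R,T)$-algorithm makes at most $\sqrt d$ products in total, and succeeds with probability at least $1/10$ on every $A\in\mathcal A$ under Gaussian noise. Then*
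$$T\ \ge\ c\,T_\star\left(1+\frac{\sqrt\kappa}{\sinh(CRb/T_\star)}\right). \tag{2}$$

The same bound follows for algorithms that succeed under all bounded noise. We discuss its meaning below.

**Polynomially small noise.** For $\kappa=2$, (2) reads $T=\Omega(T_\star+T_\star^2/(Rb))$. Let $d$, $1/\varepsilon$ and $1/\delta$ be polynomial in $1/\Delta$. The theorem then applies with $k=\Theta(\log^3(1/\Delta))$ and gives
$$RT=\Omega(\ell/\Delta).$$
Hence $T=O(T_\star)$ forces $R=\Omega(\Delta^{-1/2})$, so the number of QR factorizations in ANPM is optimal up to the factor $\ell$. With $R=O(1)$, no algorithm beats the iteration count of the plain power method by more than a constant factor.

**Large leading eigenvalues.** The guarantee of Aguié et al. does not involve $\lambda_1$. This feature is lost without frequent synchronization: when $Rb\le T_\star$, the depth is $\Omega(\sqrt\kappa\,T_\star)$.

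**Scope.** Some lower bound on $k$ is needed. For $k=1$ the QR step is a scalar rescaling, which can be postponed without changing relative errors. The model restricts the work inside a phase to products and linear combinations of whole vectors, so it does not cover operations on individual coordinates there.

**Proof sketch.** The full proof is in Appendices A–C. We take $A=A_0\oplus(I+B)$. The small block $A_0$ is known to the algorithm and carries the top $k-1$ eigenvalues. The $k$-th eigenvector is hidden in $B$, whose spectrum lies in a window of width about $w$. With exact products, finding it takes about $\sqrt w\,T_\star$ rounds.

Inside a phase, the noise entering the block $A_0$ cannot be projected out. If a query applies a polynomial $q$ to earlier data, this noise inflates the query by the size of $q$ on the spectrum of $A_0$. The error in the answer grows in proportion. We design $A_0$ so that a polynomial of degree $s$ that is small on its spectrum is at most $e^{O(sw/\sqrt\kappa)}$ times larger on the complex disc $|x-1|\le w$. On the block $I+B$, the Taylor terms of $q$ beyond order $O(sw/\sqrt\kappa+b)$ are therefore hidden by the noise.

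The whole algorithm can thus be imitated with $O(Tw/\sqrt\kappa+Rb)$ rounds of exact products. Comparing with $\sqrt w\,T_\star$ and optimizing $w$ gives (2) for $Rb\lesssim T_\star$. Larger discs give the remaining range.

### 2.2 Tightness

For an odd integer $s$, set $\omega=2\sqrt\kappa/s$ and $\bar\omega=\min(1,\omega)$. Define
$$f(y)=\left(\frac{\mathcal T_s(y)}{sy}\right)^4,\qquad K(x)=f\!\left(\frac{\sqrt x-1}{2\sqrt\kappa}\right)+f\!\left(\frac{\sqrt x+1}{2\sqrt\kappa}\right),\qquad p(x)=1+\frac1{6\bar\omega}\int_{1-\Delta}^xK. \tag{3}$$
Since $f$ is an even polynomial, $K$ and $p$ are polynomials in $x$, and $\deg p\le2s$. The filter $p$ widens the gap when $\omega$ is small, and compresses the large eigenvalues when $\omega$ is large.

**Algorithm 1 (filtered ANPM).** The parameters are $s$, $m$ and $R'$. Let $P=\mathcal T_m\circ p$, and draw $X_0$ with orthonormal columns uniformly at random. For $t=0,\dots,R'-1$:

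1. In one phase, compute $Y_t\approx P(A)X_t$ using the Chebyshev recurrence of the interval $[0,\kappa]$.
2. Synchronize. Let $X_{t+1}S_{t+1}$ be the QR factorization of $Y_0$ if $t=0$, and of $2Y_t-X_{t-1}S_t^{-1}$ otherwise.

Return $X_{R'}$.

This is ANPM with momentum $1$ on the matrix $2P(A)$.

**Theorem 2.2.** *There are absolute constants $c,C>0$ such that the following holds whenever $\delta\le(\varepsilon\Delta/(d\kappa))^C$. For every $R\ge1$, suitable parameters make Algorithm 1 an $(R,T)$-algorithm with at most $kT$ products and*
$$T\ \le\ C\,T_\star\left(1+\frac{\sqrt\kappa}{\sinh(cRb/T_\star)}\right). \tag{4}$$
*For every $A\in\mathcal A$, with probability at least $9/10$ over $X_0$, it succeeds under all bounded noise.*

The proof is in Appendix D. When the hypotheses of both theorems hold, the algorithm makes fewer than $\sqrt d$ products, so Theorem 2.1 applies to it.

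**Corollary 2.3.** *Let $\mu=\Delta^{-1/2}\log\kappa$.*

*(a) If $d\ge\kappa/\Delta$ and $\delta\le(\varepsilon/d)^{C(1+\mu/R)}$, then depth $O(T_\star)$ is achievable with $R$ synchronizations.*

*(b) In the setting of Theorem 2.1, $T\le aT_\star$ implies $\delta\le d\,(\varepsilon/d)^{c_a\mu/R}$, where $c_a>0$ depends only on $a$.*

*Proof.* In (a) we have $Rb/T_\star\ge C\log\kappa$, so the fraction in (4) is at most $1$. In (b), (2) gives $\sinh(CRb/T_\star)\ge c\sqrt\kappa/a$. Hence $Rb\ge c_aT_\star\log\kappa=c_a\ell\mu$. ∎

For $R=O(1)$ the exponent has the order of Xu's. His condition is too strong for ANPM, as Aguié et al. showed, but a condition of this form is unavoidable once the factorizations are dropped.

## 3. Application to Distributed PCA

Suppose that one layer of products takes unit time and a synchronization takes time $\tau\ge1$. ANPM then runs in time $O(\tau T_\star)$.

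**Corollary 3.1.** *Let $\kappa=2$ and assume the hypotheses of Theorems 2.1 and 2.2. The least value of $T+\tau R$ among the algorithms of Theorem 2.1 is*
$$\Theta\left(T_\star+T_\star\sqrt{\tau/b}+\tau\right).$$
*The upper bound needs only the hypothesis of Theorem 2.2.*

*Proof.* By (2), $T+\tau R\ge cT_\star+cT_\star^2/(Rb)+\tau R$. Apply the AM–GM inequality to the last two terms, and use $R\ge1$. For the upper bound, take $R=\lceil T_\star/\sqrt{\tau b}\rceil$ in (4). ∎

**Decentralized spectral clustering.** Let the nonzero off-diagonal entries of $A$ lie on the edges of a communication network with $n=d$ agents. Agent $i$ holds row $i$ of $A$ and wants row $i$ of $X$, as in Kempe and McSherry (2008). A product takes one round. A QR factorization needs only a $k\times k$ Gram matrix, which is summed along a spanning tree in a number of rounds proportional to the diameter. As elsewhere, we treat this step as exact.

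If the network has a gossip matrix with absolute spectral gap $\gamma_W$, its diameter is $O(\gamma_W^{-1/2}\log n)$. Indeed, a Chebyshev polynomial of that degree in the gossip matrix has positive entries (Chung et al., 1994). For $\kappa=2$, Algorithm 1 therefore takes
$$\tilde O\big(\Delta^{-1/2}\gamma_W^{-1/4}+\gamma_W^{-1/2}\big)$$
rounds at polynomially small noise. The corresponding bound for ANPM is $\tilde O(\Delta^{-1/2}\gamma_W^{-1/2})$. Our hard matrices are dense, so we do not claim optimality for matrices supported on a given network.

## 4. Conclusion

We determined the optimal trade-off between synchronizations, depth and precision for top-$k$ PCA with noisy products. At polynomially small noise, the synchronization count of ANPM can be reduced by a logarithmic factor and no more without losing the accelerated rate.

Two questions remain open. We do not know the trade-off when $k$ is below $b\log^2(\kappa/\Delta)$. We also do not know whether it persists for sparse matrices when processors may act on their own coordinates between synchronizations.

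## Appendix A. A Polynomial Inequality

Appendices A–C assume the hypotheses of Theorem 2.1. In particular $1\le\ell\le b\le k$ and $k\kappa/\Delta\le d^{1/10}$. By taking the constant in that theorem large, we may assume that $d$ exceeds any absolute constant. Set
$$\rho=\delta/d^2,\qquad\eta=d^{-2},\qquad\psi(r)=\min(r,\sqrt r)/\sqrt\kappa.$$
We will use the bound $\mathcal T_m(1+x)\le e^{m\sqrt{2x}}$ for $x\ge0$.

### A.1 The Nodes

Let $w\in[6\Delta,1/2]$ be a power of two. Let $\Lambda$ be the largest power of two not exceeding $\kappa-1$, so that $\Lambda\ge\max(1,\kappa/4)$. Split $[-1,-w]\cup[w,\Lambda]$ into the dyadic intervals $\pm[a/2,a]$, of which there are at most $3\log(\kappa/\Delta)$. For each such interval $I$, let $\varphi_I$ be the increasing affine map of $I$ onto $[-1,1]$.

Put $m=\lceil600\,b\log(\kappa/\Delta)\rceil$, and let $\mathcal Z$ be the set of zeros of all the polynomials $\mathcal T_m\circ\varphi_I$. The hypothesis on $k$ gives $3m\le3|\mathcal Z|\le k-1$.

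**Proposition A.1.** *There is an absolute constant $C_1$ such that the following holds. Let $q$ be a polynomial of degree at most $s$, with $s\ge1$. Let $r\in[w,\kappa]$, and let $\zeta$ be uniform on $[-\rho,\rho]$. With probability at least $1-\eta$,*
$$\max_{z\in\mathbb C,\,|z|=r}|q(z)|\ \le\ 2e^{C_1s\psi(r)}\max_{z\in\mathcal Z}|q(z+\zeta)|.$$

### A.2 Proof of Proposition A.1

For a continuous subharmonic function $\Phi\ge0$ on $\mathbb C$, write $\Phi^*(r)=\max_{|z|\le r}\Phi(z)$. The first lemma spreads a bound near the nodes to whole intervals.

**Lemma A.2.** *Let $F\subset[-\rho,\rho]$ be compact, of measure $|F|\ge2\rho\eta$, and suppose $|q|\le1$ on $\mathcal Z+F$. Then $\Phi=s^{-1}\max(0,\log|q|)$ satisfies $\Phi^*(16\Lambda)\le12$ and*
$$\Phi(y)\le\frac{7b}m\,\Phi^*(4|y|)\qquad\text{for }y\in[-1,-w]\cup[w,\Lambda].$$

*Proof.* Fix $I=\pm[a/2,a]$ and write $\varphi=\varphi_I$. Its slope is $4/a\ge1/\kappa$. The number $\rho'=4\rho/a$ satisfies $2\rho'\le m^{-4}$. Let $E=(\mathcal Z\cap I)+F$ and
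$$V(z)=\frac1m\left(6b+\frac1{|F|}\int_F\log\big|\mathcal T_m(\varphi(z-t))\big|\,dt\right).$$
This function is continuous on $\mathbb C$, harmonic off $E$, and equal to $\log|z|+O(1)$ at infinity. We bound it on three sets.

*On $I$, $V\le7b/m$.* Here the argument of $\mathcal T_m$ lies in $[-1-\rho',1+\rho']$, so $|\mathcal T_m|\le e^{m\sqrt{2\rho'}}\le e$.

*On $E$, $V\ge0$.* Let $z=z_0+t'$ with $z_0\in\mathcal Z\cap I$ and $t'\in F$. Then $\varphi(z-t)$ is within $m^{-4}$ of the zero $\varphi(z_0)$ of $\mathcal T_m$. That zero is at distance at least $m^{-2}$ from $\pm1$, and $|\mathcal T_m'|\ge m$ there. Since $|\mathcal T_m''|\le m^4$ on $[-1,1]$, we get $|\mathcal T_m(\varphi(z-t))|\ge|t-t'|/\kappa$. The mean of $\log|t-t'|$ over $t\in F$ is at least $\log(|F|/2)-1\ge-4b-1$. The claim follows from $1+\log\kappa\le2b$.

*On the circle $|\varphi|=4$, $V\ge1$.* Here $\varphi(z-t)$ is at distance at least $2$ from every zero of $\mathcal T_m$, so $|\mathcal T_m|\ge2^{2m-1}\ge e^m$.

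The disc $|\varphi|\le4$ lies in $\{|z|\le2a\}$, and $\Phi=0$ on $E$. The maximum principle on $\{|\varphi|<4\}\setminus E$ gives $\Phi\le\Phi^*(2a)V$ on this disc. Since $2a\le4|y|$ for $y\in I$, the second claim follows.

For the first claim, take $I=[\Lambda/2,\Lambda]$. The function $\Phi-2V$ is subharmonic off $E$, nonpositive on $E$, and tends to $-\infty$ at infinity. Hence $\Phi\le2V$ everywhere. For $|z|\le16\Lambda$ we have $|\varphi(z-t)|\le68$, so $|\mathcal T_m|\le138^m\le e^{5m}$ and $V\le6$. ∎

The second lemma combines the dyadic scales without losing anything in the exponent.

**Lemma A.3.** *Let $\Phi\ge0$ be continuous and subharmonic, and let $0<r_0\le r_1$. Suppose $\Phi(y)\le\chi\,\Phi^*(4|y|)$ for all real $y$ with $r_0\le|y|\le r_1$, where $0\le\chi\log(er_1/r_0)\le1/40$. Then*
$$\Phi^*(r)\le36\,(r/r_1)\,\Phi^*(4r_1)\qquad\text{for }r_0\le r\le4r_1.$$

*Proof.* The claim is trivial if $r_1<2r_0$. Otherwise rescale so that $r_1=1/2$ and $r_0\le1/4$. Let $\beta=\max_{r_0\le r\le2}\Phi^*(r)/r$.

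Let $\Omega$ be the disc $|z|<1/2$ with the real slits $|y|\ge r_0$ removed. On $\Omega$ the function $\phi=\sqrt{r_0^2-z^2}$ is analytic with positive real part. Write $\phi=te^{i\vartheta}$, so that $t<1$ and $|\vartheta|<\pi/2$. The functions
$$h_1=\operatorname{Re}(2\phi-\phi^2)=t^2+2t\cos\vartheta\,(1-t\cos\vartheta),$$
$$h_2=r_0-\operatorname{Re}(\phi\log\phi)=r_0+t\big(\cos\vartheta\,\log(1/t)+\vartheta\sin\vartheta\big)$$
are harmonic and nonnegative on $\Omega$, and extend continuously to the closed disc.

On $|z|=1/2$ we have $h_1\ge t^2\ge3/16$. On the slits we have $h_2=r_0+\pi t/2\ge|y|$ and $\Phi(y)\le4\chi\beta|y|$. By the maximum principle,
$$\Phi\le6\Phi^*(2)\,h_1+4\chi\beta\,h_2\qquad\text{on }|z|\le1/2.$$
If $|z|\le r$ with $r_0\le r\le1/2$, then $t\le2r\le1$. So $h_1\le6r$. Since $t(\log(1/t)+\pi/2)$ increases on $(0,1]$,
$$h_2\le r+2r\big(\log(1/(2r))+\pi/2\big)\le5r\log(er_1/r_0).$$
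Thus $\Phi^*(r)/r\le36\Phi^*(2)+\beta/2$. The same bound is trivial for $1/2\le r\le2$. Therefore $\beta\le72\Phi^*(2)$, which is the claim. ∎

*Proof of Proposition A.1.* First let $q$, $F$ and $\Phi$ be as in Lemma A.2. The number $\chi=7b/m$ satisfies $\chi\log(e\kappa/\Delta)\le1/40$. Apply Lemma A.3 to $z\mapsto\Phi(z^2)$ with $(r_0,r_1)=(1,\sqrt\Lambda)$. This gives
$$\Phi^*(r)\le432\sqrt{r/\Lambda}\le864\sqrt{r/\kappa}\qquad\text{for }1\le r\le16\Lambda.$$
Apply it next to $\Phi$ with $(r_0,r_1)=(w,1)$. This gives $\Phi^*(r)\le36r\,\Phi^*(4)$ for $w\le r\le1$. Together,
$$\max_{|z|=r}|q(z)|\le e^{C_1s\psi(r)}\qquad\text{for }w\le r\le\kappa. \tag{5}$$

Now let $q\ne0$ be arbitrary. Put $\nu=\frac12e^{-C_1s\psi(r)}\max_{|z|=r}|q(z)|$, and let $F$ be the set of $t\in[-\rho,\rho]$ with $\max_{z\in\mathcal Z}|q(z+t)|\le\nu$. If $|F|\ge2\rho\eta$, then (5) applied to $q/\nu$ gives $2\le1$. So $\mathbb P(\zeta\in F)<\eta$. ∎

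## Appendix B. Rounds of Exact Products

Let $d/2\le n\le d$ and $0<\gamma\le1$. Let $M$ be an integer with $1\le M\le d^{1/10}$ and $M\sqrt{2\gamma}\le\ell/20$. Let $\Sigma$ be an $n\times n$ diagonal matrix whose first entry is $1+\gamma$. Its other entries take the values $\cos(a\pi/M)$, $a=0,\dots,M$, each at least $h=\lfloor(n-1)/(M+1)\rfloor$ times. With $O$ Haar orthogonal, set $H=O\Sigma O^\top$ and $u=Oe_1$.

**Lemma B.1.** *Consider a procedure that makes $M$ adaptive rounds of at most $N=\lfloor2\sqrt d\rfloor$ exact products with $H$, and outputs a subspace of dimension at most $N$. With probability at least $49/50$, this subspace contains no vector within distance $\varepsilon$ of $u$.*

*Proof.* Fix the procedure's randomness, and regard its output as an $(M+1)$-th round of queries. We reveal $O$ gradually. Conditionally on the restriction of $O$ to a subspace $S$, its restriction to $S^\perp$ is a uniform isometry onto $(OS)^\perp$. By induction this remains true when $S$ or $OS$ is enlarged in steps, each chosen from what has been revealed.

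Start with $S_0=\{0\}$. At step $t=1,\dots,M+1$, reveal $O$ on $S^+=S_{t-1}+\Sigma S_{t-1}$. This determines $H$ on $OS_{t-1}$, which contains all earlier queries. So it determines the queries of round $t$. Choose an $N$-dimensional space $Z\perp OS^+$ such that $OS^+\oplus Z$ contains them. Reveal $O^\top$ on $Z$, and set $S_t=S^+\oplus O^\top Z$. All dimensions are at most $N(M+1)^2\le n$.

Given the past, $O^\top Z$ is uniform in $(S^+)^\perp$. So $S_t$ has the law of $S^++\operatorname{range}(G_t)$ for a fresh Gaussian $n\times N$ matrix $G_t$. Hence $S_{M+1}$ is distributed as a subspace of
$$\mathcal K=\operatorname{range}[G,\Sigma G,\dots,\Sigma^MG],$$
where $G$ is Gaussian with $N'=N(M+1)\le4d^{0.6}$ columns. It remains to show that $\mathcal K$ stays far from $e_1$.

We have $h\ge d^{0.9}/8$. A Gaussian matrix with at least $h$ rows and $N'$ columns has smallest singular value below $\sqrt h-\sqrt{N'}-t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001). So with probability at least $49/50$, two things hold. The rows of $G$ belonging to each value $\cos(a\pi/M)$ have smallest singular value at least $\sqrt h/2$. The first row of $G$ has norm at most $2\sqrt{N'}$.

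A vector $x\in\mathcal K$ has coordinates $x_i=G_{i,\cdot}\,f(\Sigma_{ii})$, for an $\mathbb R^{N'}$-valued polynomial $f$ of degree at most $M$. Lagrange interpolation at the extrema of $\mathcal T_M$ gives
$$\|f(1+\gamma)\|\le\mathcal T_M(1+\gamma)\max_a\|f(\cos(a\pi/M))\|,$$
and $\mathcal T_M(1+\gamma)\le(d/\varepsilon)^{1/20}$. Every nonzero $x\in\mathcal K$ therefore satisfies
$$\tan\angle(x,e_1)\ge\tfrac14\sqrt{h/N'}\,(\varepsilon/d)^{1/20}>2\varepsilon.$$
A vector within distance $\varepsilon\le1/2$ of $e_1$ has tangent at most $2\varepsilon$. ∎

## Appendix C. Proof of Theorem 2.1

### C.1 The Hard Matrices

Fix a power of two $w\in[6\Delta,1/2]$, and let $\mathcal Z$ be as in Appendix A. The diagonal matrix $A_0$ has the following eigenvalues:

- $1+z$ with multiplicity three, for each $z\in\mathcal Z$;
- $0$ with multiplicity three;
- $2$, repeated so that exactly $k-1$ eigenvalues of $A_0$ exceed $1$.

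Its size is at most $2k+2$. In the remaining $n\ge d/2$ dimensions, take $H$ from Appendix B with
$$\gamma=6\Delta/w,\qquad M=\lfloor\sqrt w\,T_\star/70\rfloor.$$
These values meet the conditions there, and $M\ge\sqrt w\,T_\star/140$. Set
$$B=\frac\Delta\gamma\big(H-(1+\gamma)I\big),\qquad A=A_0\oplus(I+B).$$
Then $\|B\|\le w/2$, and the two largest eigenvalues of $I+B$ are $1$ and $1-\Delta$. So $A\in\mathcal A$, and $(0,u)$ is its $k$-th eigenvector.

Write $x=(x',x'')$ for the two blocks of a vector. If an output $X$ succeeds, the second blocks of its columns span a space containing a vector within distance $\varepsilon$ of $u$.

### C.2 Noise Cannot Be Cancelled

The size of each noise term depends on earlier noise, so cancellation has to be ruled out. This is the reason for the multiplicity three.

**Lemma C.1.** *Let $(\mathcal F_i)$ be a filtration. Let $g_i\sim\mathcal N(0,I_3)$ be $\mathcal F_i$-measurable and independent of $\mathcal F_{i-1}$. Let the scalars $a_i$ be $\mathcal F_{i-1}$-measurable, and let $S_0$ be $\mathcal F_0$-measurable. Then $S=S_0+\sum_{i\le j}a_ig_i$ satisfies $\mathbb P(\|S\|<\eta|a_i|)\le\eta$ for each $i\le j$.*

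*Proof.* By Newton's shell theorem in $\mathbb R^3$, and since $\mathbb E\|g\|^{-1}=\sqrt{2/\pi}<1$,
$$\mathbb E\|x+ag\|^{-1}=\mathbb E\,\frac1{\max(\|x\|,|a|\|g\|)}\le\min\big(\|x\|^{-1},|a|^{-1}\big),$$
with the convention $1/0=\infty$. Use the first bound for the steps after $i$, and the second for step $i$. This gives $\mathbb E[\|S\|^{-1}\mid\mathcal F_{i-1}]\le|a_i|^{-1}$. Conclude by Markov's inequality. ∎

### C.3 Simulating a Phase

**Proposition C.2.** *Let $r\in[w,\kappa]$. Consider an $(R,T)$-algorithm with at most $\sqrt d$ products, run on $A$ under Gaussian noise. Its output can be reproduced, up to total variation distance $8/d$ for each $H$, using at most*
$$\frac{C_1T\psi(r)+12Rb}{\log(2r/w)} \tag{6}$$
*rounds of at most $2\sqrt d$ exact products with $H$.*

*Proof.* **The simulation.** Suppose the algorithm has chosen a phase $(v_j,\alpha_{ji})$ of depth $s$. Draw a fresh $\zeta$ uniform on $[-\rho,\rho]$, and fresh vectors $g_j\sim\mathcal N(0,I_d)$. Let $\tilde A_0$ be $A_0$ with each eigenvalue $1+z$, $z\in\mathcal Z$, replaced by $1+z+\zeta$. Let
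$$J=\left\lceil\frac{C_1s\psi(r)+11b}{\log(2r/w)}\right\rceil.$$
For a vector-valued polynomial $Q(z)=\sum_aQ^{(a)}z^a$, write $[Q]=\sum_{a\le J}B^aQ^{(a)}$. For $j=1,2,\dots$, define $x_j=v_j+\sum_{i<j}\alpha_{ji}y_i$ and
$$P_j(z)=v_j''+\sum_{i<j}\alpha_{ji}Q_i(z),\qquad Q_j(z)=(1+z)P_j(z)+\sigma\|x_j\|g_j'',$$
$$y_j'=\tilde A_0x_j'+\sigma\|x_j\|g_j',\qquad y_j''=[Q_j].$$
Each $y_j''$ is a known linear combination of the vectors $B^av_i''$ and $B^ag_i''$ with $a\le J$. These are obtained in $J$ rounds. Since $\log(2r/w)\le b$, summing over the phases gives (6).

By linearity $x_j''=[P_j]$. Hence
$$y_j=Ax_j+e_j+\sigma\|x_j\|g_j,\qquad e_j=\big((\tilde A_0-A_0)x_j',\ -B^{J+1}P_j^{(J)}\big). \tag{7}$$
Neither $x_j$ nor $e_j$ depends on $g_j,g_{j+1},\dots$. We will show that, with high probability, $\|e_j\|\le2\rho\|x_j\|$ for all $j$.

**Transfer polynomials.** Let $\Gamma=(\alpha_{ji})$, a strictly lower triangular matrix with $\Gamma^s=0$. Define
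$$f_{ji}(z)=\big((I-(1+z)\Gamma)^{-1}\Gamma\big)_{ji}.$$
These polynomials have degree at most $s$, do not depend on $\zeta$, and satisfy $f_{ji}(-1)=\alpha_{ji}$. Solving the recursion gives
$$P_j(z)=v_j''+\sum_{i<j}f_{ji}(z)\big((1+z)v_i''+\sigma\|x_i\|g_i''\big). \tag{8}$$

The same recursion holds in the three coordinates of $\tilde A_0$ attached to any $z\in(\mathcal Z+\zeta)\cup\{-1\}$. In these coordinates, $x_j$ equals a vector fixed by the phase and $\zeta$, plus
$$\sum_{i<j}f_{ji}(z)\,\sigma\|x_i\|\,g_i^{z},$$
where $g_i^z$ is the corresponding part of $g_i$. Lemma C.1 applies to this sum.

**Good events.** For each pair $i<j$ in the phase, each of the following holds with probability at least $1-\eta$:
$$\max_{|z|=r}|f_{ji}(z)|\le2e^{C_1s\psi(r)}\max_{z\in\mathcal Z}|f_{ji}(z+\zeta)|, \tag{9}$$
$$\|x_j\|\ge\eta\sigma\|x_i\|\max_{z\in\mathcal Z}|f_{ji}(z+\zeta)|, \tag{10}$$
$$\|x_j\|\ge\eta\sigma\|x_i\|\,|\alpha_{ji}|. \tag{11}$$
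Inequality (9) is Proposition A.1. For (10), condition on $\zeta$ and apply Lemma C.1 at the maximizing node. For (11), apply it at $z=-1$.

There are at most $d$ pairs in the whole run. Therefore, except with probability $4/d$, (9)–(11) hold for all pairs and every $\|g_j\|$ is at most $2\sqrt d$. We work on this event.

**The error is small.** We argue by induction on $j$. If the claim holds before $j$, then (7) gives $\|y_i\|\le2\kappa\|x_i\|$ for $i<j$. Note that $1/(\eta\sigma)\le e^{3b}$. By (11), for $i<j$,
$$\|v_i\|\le\|x_i\|+2\kappa\sum_{l<i}|\alpha_{il}|\|x_l\|\le\big(1+2\kappa\sqrt d\,e^{3b}\big)\|x_i\|\le e^{4b}\|x_i\|.$$
On $|z|=r$, the vector multiplying $f_{ji}(z)$ in (8) thus has norm at most $e^{5b}\|x_i\|$. By (9) and (10),
$$|f_{ji}(z)|\,\|x_i\|\le2e^{C_1s\psi(r)+3b}\|x_j\|.$$
Summing over at most $\sqrt d$ indices gives
$$\max_{|z|=r}\|P_j(z)-v_j''\|\le e^{C_1s\psi(r)+9b}\|x_j\|.$$
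Since $J\ge1$, Cauchy's estimate and the choice of $J$ give
$$\|B^{J+1}P_j^{(J)}\|\le\Big(\frac w{2r}\Big)^Je^{C_1s\psi(r)+9b}\|x_j\|\le e^{-2b}\|x_j\|\le\rho\|x_j\|.$$
As $\|\tilde A_0-A_0\|\le\rho$, we conclude that $\|e_j\|\le2\rho\|x_j\|$.

**Coupling.** Generate the simulated run and a true run together, one product at a time, with the same $H$ and the same internal randomness. While they agree, they have the same query $x_j$. By (7), given the past, the two answers are Gaussian with covariance $\sigma^2\|x_j\|^2I$ and with means differing by $e_j$. Couple them maximally.

When $\|e_j\|\le2\rho\|x_j\|$, they differ with probability at most $2\rho/\sigma=4d^{-3/2}$. This includes the case $x_j=0$, where they coincide. The two runs therefore differ with probability at most $4/d+\sqrt d\cdot4d^{-3/2}=8/d$. ∎

### C.4 End of the Proof

If (6) were at most $M$, then Lemma B.1 would bound the success probability by $1/50+8/d<1/10$. So (6) exceeds $M$. Hence there is an absolute constant $C_2\ge1$ such that, with $t=4C_2Rb/T_\star$,
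$$\sqrt w\,\log(2r/w)\ \le\ C_2\,\psi(r)\,\frac T{T_\star}+\frac t4 \tag{12}$$
for all powers of two $w\in[6\Delta,1/2]$ and all $r\in[w,\kappa]$. Note that $t\ge4\sqrt\Delta$, because $b\ge\ell$.

The true run can also be generated exactly with $T$ rounds of exact products, one layer at a time. Taking $w=1/2$ in Lemma B.1 then gives
$$T\ge T_\star/200. \tag{13}$$
It remains to show that $T/T_\star\ge c\sqrt\kappa/\sinh t$. We use $e^t\le4\sinh t$ for $t\ge1/2$.

- If $t\le1/2$, choose a power of two $w\in[t^2,2t^2)$ and let $r=w$. Then (12) gives $t/4\le2C_2t^2T/(\sqrt\kappa\,T_\star)$. So $T/T_\star\ge\sqrt\kappa/(8C_2\sinh t)$.
- If $t>1/2$ and $e^{2t}\le\kappa$, choose $w=1/2$ and $r=e^{2t}$. Then (12) gives $t\le C_2e^tT/(\sqrt\kappa\,T_\star)$, and the same bound follows.
- If $t>1/2$ and $e^{2t}>\kappa$, then $\sqrt\kappa\le4\sinh t$, and (13) suffices.

Averaging the resulting bound with (13) proves (2). ∎

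## Appendix D. Proof of Theorem 2.2

### D.1 The Filter

**Lemma D.1.** *If $\omega\ge\Delta$, the polynomial $p$ in (3) is nondecreasing on $[0,\kappa]$, and*
$$p(0)\ge0,\qquad p(1-\Delta)=1,\qquad p(1)\ge1+\frac\Delta{40\bar\omega},\qquad p(\kappa)\le(2+\omega)^2.$$

*Proof.* For odd $s$ and $|y|\le1$, we have $|\mathcal T_s(y)|=|\sin(s\arcsin y)|$. So $0\le f(y)\le\min(1,(sy)^{-4})$, and $f(y)\ge(2/\pi)^4$ when $|y|\le1/s$. On $[0,\kappa]$ it follows that
$$0\le K(x)\le2\min\big(1,\ \omega^4/(\sqrt x-1)^4\big),$$
and $K\ge(2/\pi)^4$ on $[1-\Delta,1]$. Substituting $t=|\sqrt x-1|$ gives $\int_0^1K\le6\bar\omega$ and $\int_1^\kappa K\le6(\omega+\omega^2)$. The claims follow. ∎

Write $\|P\|_\infty$ for the maximum of $|P|$ on $[0,\kappa]$.

**Lemma D.2.** *Let $\deg P\le D$ and $4D^2\delta\le1$. For a unit vector $x$, one phase with $D$ products computes $P(A)x$ to within $8D^3\delta\|P\|_\infty$ under bounded noise.*

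*Proof.* Let $\hat A=2A/\kappa-I$. Run $u_0=x$, $u_1\approx\hat Au_0$ and $u_{a+1}\approx2\hat Au_a-u_{a-1}$ with noisy products. The coefficients are fixed in advance, so this is a phase. Step $a$ commits an error of at most $2\delta\|u_a\|$, which is propagated by matrices $\mathcal U_j(\hat A)$ of norm at most $j+1$. By induction, $\|u_a-\mathcal T_a(\hat A)x\|\le4a^2\delta$ and $\|u_a\|\le2$. The Chebyshev coefficients of $P$ on $[0,\kappa]$ are at most $2\|P\|_\infty$ in absolute value. ∎

### D.2 The Outer Iteration

The matrix $P(A)$ may be indefinite and may have a very large gap. We therefore give a short direct analysis, which suffices at polynomially small noise.

**Lemma D.3.** *Suppose the eigenvalues of $P(A)$ are at least $\cosh\gamma$ on the range of $U_k$, where $\gamma>0$, and lie in $[-1,1]$ on its complement. Suppose $\tan\theta_k(U_k,X_0)\le h$ with $h\ge1$, and $\|Y_t-P(A)X_t\|\le\nu$ for all $t$, where $12h\nu\le\min(\gamma^2,\varepsilon/R'^2)$. Then Algorithm 1 is well defined and*
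$$\tan\theta_k(U_k,X_{R'})\le\frac h{\cosh(R'\gamma/2)}+\frac\varepsilon2.$$

*Proof.* Write $Y_t=(P(A)+E_t)X_t$ with $\|E_t\|\le\nu$. For $v\ne0$, the vectors $z_t=X_tS_t\cdots S_1v$ satisfy
$$z_1=(P(A)+E_0)z_0,\qquad z_{t+1}=2(P(A)+E_t)z_t-z_{t-1}.$$
Let $a_t=\|U_k^\top z_t\|$. We show by induction that $\|z_t\|\le3ha_t$, which holds for $t=0$.

Assume it holds before time $t$. Since $3h\nu\le\gamma^2/4\le\cosh\gamma-\cosh(\gamma/2)$, we get $a_1\ge\cosh(\gamma/2)a_0$ and
$$a_{i+1}\ge2\cosh(\gamma/2)a_i-a_{i-1}\qquad\text{for }1\le i<t.$$
Hence $a_{i+1}/a_i\ge\cosh((i+1)\gamma/2)/\cosh(i\gamma/2)$ for $i<t$. So the $a_i$ increase up to time $t$, and $a_t\ge\cosh(t\gamma/2)a_0>0$. As $v$ is arbitrary, $S_t$ is invertible.

On the complement of $U_k$, the initial vector is propagated by $\mathcal T_t(P(A))$ and the errors by $\mathcal U_j(P(A))$ with $j<t$. Therefore
$$\|U_{-k}^\top z_t\|\le ha_0+6h\nu t^2a_t\le\Big(\frac h{\cosh(t\gamma/2)}+\frac\varepsilon2\Big)a_t.$$
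This closes the induction and proves the claim. ∎

### D.3 Choice of Parameters

For a Gaussian $d\times k$ matrix $G$, with probability at least $9/10$ we have $\|G\|\le C\sqrt d$ and $\sigma_{\min}(U_k^\top G)\ge c/\sqrt k$ (Edelman, 1988). So we may take $h=Cd$. Fix an absolute constant $C_3\ge1$ with $C_3\ell/14\ge\log(4h/\varepsilon)$, and let $c_1=1/(24C_3)$. Set
$$\omega_0=\min\big(\sinh^2(c_1Rb/T_\star),\ 2\sqrt\kappa\big).$$
Let $s$ be the least odd integer with $s\ge2\sqrt\kappa/\omega_0$, so that $\omega_0/3\le\omega\le\omega_0$. The hypothesis on $\delta$ ensures $b\ge2\ell/c_1$, which gives $\omega\ge\Delta$. Finally, let
$$n_\star=\lceil C_3\sqrt{\bar\omega}\,T_\star\rceil,\qquad R'=\min(R,n_\star),\qquad m=\lceil n_\star/R'\rceil.$$
Then $n_\star\le R'm\le2n_\star\le4C_3\sqrt{\bar\omega}\,T_\star$ and $m\le1+n_\star/R$.

**Depth.** Each phase has depth at most $D=2sm$, so $T\le4sn_\star$. If $\omega_0=2\sqrt\kappa$, then $s=1$ and $T\le CT_\star$. Otherwise,
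$$T\le C\frac{\sqrt\kappa}{\omega}\sqrt{\bar\omega}\,T_\star\le\frac{C\sqrt\kappa\,T_\star}{\sinh(c_1Rb/T_\star)}.$$
This proves (4).

**Noise.** By Lemma D.1, $\|P\|_\infty\le(2(2+\omega)^2)^m\le(2+\omega)^{3m}$. We also have
$$\sqrt{\bar\omega}\,\log(2+\omega)\le2\operatorname{arcsinh}\sqrt\omega\le2c_1Rb/T_\star.$$
Therefore
$$\log\|P\|_\infty\le3\log(2+2\sqrt\kappa)+12C_3c_1b=3\log(2+2\sqrt\kappa)+b/2.$$
Let $\gamma=\frac m7\sqrt{\Delta/\bar\omega}$ and $\Pi=d\kappa/(\varepsilon\Delta)$. Each of $h$, $R'$, $D$ and $1/\gamma$ is at most a fixed power of $\Pi$. Applying Lemma D.2 to each column gives
$$\|Y_t-P(A)X_t\|\le8\sqrt k\,D^3\delta\|P\|_\infty\le\Pi^C\sqrt\delta.$$
So the noise conditions of Lemmas D.2 and D.3 hold once $\delta$ is below a fixed negative power of $\Pi$.

**Convergence.** Since $\cosh x\le1+x^2$ for $0\le x\le1$, Lemma D.1 gives $p\ge\cosh(\gamma/m)$ on $[1,\kappa]$. Hence $P\ge\cosh\gamma$ there, while $|P|\le1$ on $[0,1-\Delta]$. Moreover,
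$$R'\gamma/2\ge C_3\ell/14\ge\log(4h/\varepsilon).$$
Lemma D.3 now yields $\sin\theta_k(U_k,X_{R'})\le\varepsilon$. ∎
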